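# HARD THRESHOLDING IN OFFLINE REINFORCEMENT LEARNING: CRITICAL DISCOUNT FACTORS FOR KERNEL CRITICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent offline reinforcement learning (RL) method marks the actions outside a highest density region of the behaviour policy as out-of-distribution and regresses their values to a lower bound. Its exact Bellman operator converges for every discount factor below one. We determine how far this guarantee extends to kernel critics.

We first fit a Sobolev critic of integer order at least two to the method's population loss, with finitely many states, Gaussian behaviour and an actor confined to the region. As the ridge parameter vanishes, a Gibbs overshoot survives and produces an explicit critical discount $\gamma^*<1$. Below $\gamma^*$, the iterates stay bounded under the method's own hypothesis. Above it, they diverge in a one-state problem and the greedy policy earns zero. This happens for every bounded continuous lower bound on the behaviour's action values.

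We then consider other radial kernels, fitted with uniform weight on the action space $\mathbb R^d$. Among kernels with positive non-increasing spectrum, the best small-ridge critical discount of a one-state example tends to $0.9178\ldots$ as $d\to\infty$. Among all radial kernels with a spectral density, the largest discount that is safe for every ridge parameter and behaviour variance is $d^{-d/2}e^{O(d)}$.

## 1 INTRODUCTION

Value regularisation keeps an offline RL agent near its data by lowering the critic on out-of-distribution (OOD) actions (Kumar et al., 2020; Lyu et al., 2022; Mao et al., 2023). The paper *Offline Reinforcement Learning through Trajectory Clustering and Lower Bound Penalisation* (Anonymous; henceforth TCLB) does so with a hard threshold. It penalises nothing inside an explicit in-distribution (ID) region and regresses to a lower bound outside it. TCLB's Theorems 2 and 3 show that the exact penalised operator converges and recovers the best ID policy.

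Two improvements suggest themselves. One could extend these theorems to fitted critics, at least in the limit of unbounded data and capacity. One could also tighten the lower bound. We show that, for Sobolev critics, the first extension stops at an explicit discount factor, and that no tighter bound on the behaviour's action values moves that point.

The contributions are as follows.

- **The limit of the fitted operator.** For Sobolev critics, finite state spaces, Gaussian behaviour and an ID actor, we compute the small-ridge limit of TCLB's population update. Boundary actions receive a bonus proportional to the slack in the lower bound.
- **A sharp critical discount.** In that setting, we locate the threshold between stability and divergence. Above it, the penalty turns a problem that is solved without it into one where the learned policy has zero return.
- **Lower bounds over radial kernels.** For uniformly weighted fits, we bound what a change of kernel can achieve and give matching constructions as $d\to\infty$. In particular, every radial kernel with a spectral density has a ridge smoother of supremum norm at least $(c_0d)^{d/2}$ when $d$ is large. This is optimal up to the absolute constant $c_0$.

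## 2 BACKGROUND

**Notation** Appendix A lists our conventions.

**Markov Decision Process** The state space $\mathcal S$ is finite, the action space is $\mathbb R^d$, and $0<\gamma<1$. The mean reward $r(s,a)\in[0,1]$ and the transition probabilities $P(s'\mid s,a)$ are continuous in $a$. For $V\in\mathbb R^{\mathcal S}$, the Bellman target is

$$y_V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s').$$

**Hard Thresholding** The behaviour policy $\beta(s)=\mathcal N(\mu_s,\Sigma_s)$ is non-degenerate and known exactly. Its highest density region of mass $1-\alpha$ is

$$B_s=\{a:(a-\mu_s)^\top\Sigma_s^{-1}(a-\mu_s)\le\chi\},$$

where $\chi$ is the $(1-\alpha)$-quantile of $\chi^2_d$. The density of $\beta(s)$ takes a constant value $\beta_s$ on $\partial B_s$. Let $\mathcal T_0V(s)=\max_{a\in B_s}y_V(s,a)$. Its fixed point $V^*$ is the optimal ID value, and we write $Q^*=y_{V^*}$. The following hypothesis comes from TCLB's Theorem 2.

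**Assumption 1.** For every $s$, $\max_{a\in B_s}Q^\beta(s,a)\ge V^\beta(s)$.

A *penalty target* is a bounded function $L(s,a)$ that is continuous in $a$. It is *valid* if $L\le Q^\beta$. The bound in TCLB's Proposition 1 is valid. So is any bounded continuous improvement of it, because that proposition covers the policy $\beta$ itself.

**Fitted Critics** A *Sobolev kernel of order $m$* has $\hat k(\omega)=1/\psi(|\omega|^2)$. Here $\psi$ is a monic polynomial of degree $m$ with non-negative coefficients and $\psi(0)>0$. We require $m>d/2$ and $m\ge2$. Up to normalisation, this includes the Matérn kernels of integer Sobolev order, and hence the Laplace kernel in odd dimension $d\ge3$.

Separately at each state, let $Q_{\lambda,V}(s,\cdot)$ minimise

$$\mathbb E_{a\sim\beta(s)}\big[(Q-y_V)^2\big]+w\,\mathbb E_{a\sim\nu(s)}\big[\mathbf 1_{a\notin B_s}(Q-L)^2\big]+\lambda\|Q\|_k^2,\tag{1}$$

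where $\nu(s)=\mathcal N(\mu_s,\kappa^2\Sigma_s)$, $w\ge0$ and $\lambda>0$. The fitted iteration is

$$V_{t+1}=\mathcal F_\lambda V_t,\qquad \mathcal F_\lambda V(s)=\max_{a\in B_s}Q_{\lambda,V}(s,a).$$

Apart from the ridge term, (1) is TCLB's loss (13) with $w=w_Q/2$. That loss also penalises the actor's own action when it is OOD. This term vanishes here because the actor stays in $B_s$.

## 3 MOTIVATION

The exact operator returns $y$ on ID actions and $L$ on OOD actions, so its output jumps at the boundary. A smooth least-squares fit to a jump tends to overshoot it. More capacity makes the overshoot narrower, but need not make it lower.

A narrow peak contributes almost nothing to the squared loss, yet the actor finds it. If its height is $c(y-L)$, the next backup uses $(1+c)y-cL$ in place of $y$. The effective discount is then $\gamma(1+c)$. Section 4 makes this picture precise.

## 4 MAIN RESULTS

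Section 4.1 computes the overshoot, and Section 4.2 derives the critical discount. Section 4.3 asks whether another kernel can do better.

### 4.1 The Limit of the Fitted Operator

The total regression weight in (1) jumps across $\partial B_s$ by the factor

$$b=1+w\kappa^{-d}\exp\big((1-\kappa^{-2})\chi/2\big).$$

Thus the penalty carries a share $1-1/b$ of the weight just outside $B_s$. Put $\theta=b^{-1/(2m)}$, and let

$$z_j=e^{i\pi(2j+m-1)/(2m)}\quad(1\le j\le m),\qquad A(z)=\prod_{j=1}^m(z-z_j).$$

This is the polynomial of Butterworth (1930). Define the *boundary profile* $f$ and the *overshoot* $c$ by

$$f(x)=-\Big(1-\frac1b\Big)\sum_{j=1}^m\frac{e^{z_jx}}{z_jA'(z_j)A(-\theta z_j)}\quad(x\ge0),\qquad c=\sup_{x\ge0}\,(-f(x)).\tag{2}$$

**Proposition 1.** *There are constants $0<c_m\le C_m$, depending only on $m$, such that*

$$c_m(1-1/b)\le c\le C_m(1-1/b).$$

*In particular, $c>0$ exactly when $w>0$. For $m=2$,*

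$$c=(1-\theta)\sqrt{1+\theta^2}\;e^{\arctan\theta-\pi}.\tag{3}$$

*Proof.* See Appendix B.1. □

Define

$$\mathcal T_cV(s)=\max\Big\{\max_{a\in B_s}y_V(s,a),\ \max_{a\in\partial B_s}\big[y_V+c\,(y_V-L)\big](s,a)\Big\}.$$

**Theorem 2.** *Fix an MDP, a behaviour policy, a Sobolev kernel, a weight $w$ and a penalty target as in Section 2. There are numbers $\varepsilon_\lambda$, tending to zero as $\lambda\to0$, such that for all $V$, all $s$ and all $a\in B_s$,*

$$\Big|\,Q_{\lambda,V}-y_V+(y_V-L)\,f\big((\beta_s/\lambda)^{1/(2m)}\operatorname{dist}(a,\partial B_s)\big)\Big|\le\varepsilon_\lambda(1+\|V\|),\tag{4}$$

*where the functions are evaluated at $(s,a)$. Moreover,*

$$-\varepsilon_\lambda(1+\|V\|)\le\mathcal F_\lambda V-\mathcal T_cV\le\varepsilon_\lambda(1+\|V\|)+2\|f\|_\infty\max_{s,\,a\in B_s}(L-y_V)_+.\tag{5}$$

*Proof.* See Appendix B.2. □

The last term is zero when $L$ is valid and $V\ge V^\beta$. On such values the fitted update tends to $\mathcal T_c$, whereas the exact ID backup is $\mathcal T_0$.

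### 4.2 The Critical Discount Factor

**Theorem 3.** *In the setting of Section 2, let $\gamma^*=1/(1+c)$.*

*(a) Suppose $\gamma<\gamma^*$, Assumption 1 holds and $L$ is valid. Then $\mathcal T_c$ has a unique fixed point $V^c\ge V^*$, and for every $V_0$,*

$$\lim_{\lambda\to0}\ \limsup_{t\to\infty}\|V_t-V^c\|=0.$$

*Furthermore, $V^c=V^*$ if and only if*

$$c\,\big(Q^*(s,a)-L(s,a)\big)\le V^*(s)-Q^*(s,a)\quad\text{for all }s\text{ and }a\in\partial B_s.\tag{6}$$

*(b) Suppose $\gamma^*<\gamma<1$. There is a one-state MDP with a smooth reward and $V^*=1/(1-\gamma)$ that satisfies Assumption 1 and has the following property. For every valid $L$, all sufficiently small $\lambda$ and every $V_0$, the values $V_t$ tend to $+\infty$ geometrically. For all large $t$, every greedy policy has return zero.*

*Proof.* See Appendix B.3. □

The penalty alone causes the failure in (b). With $w=0$ and the same ID actor, we have $f=0$ and $c=0$. Part (a) and (4) then show that the greedy return on the same MDP tends to $V^*$ as $t\to\infty$ and then $\lambda\to0$. By Proposition 1, stability as $\gamma\to1$ permits only a penalty share $1-1/b=O(1-\gamma)$.

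Condition (6) says exactly how tight the lower bound must be. TCLB's bound satisfies $L\le V^\beta$, so for $c>0$ condition (6) forces

$$V^*(s)-V^\beta(s)\le(1+1/c)\min_{a\in\partial B_s}\big(V^*(s)-Q^*(s,a)\big).$$

Even below $\gamma^*$, the limit is therefore correct only if the total improvement over $\beta$ is at most a constant multiple of a one-step action gap.

### 4.3 Lower Bounds over Radial Kernels

A *radial kernel* here means one whose spectral density $\hat k$ is radial, non-negative, integrable and not almost everywhere zero. To compare all such kernels, we replace (1) by a direct fit of the exact operator's output, with uniform weight on $\mathbb R^d$.

The minimiser of $\|g-u\|_{L^2}^2+\lambda\|g\|_k^2$ is $g=S_\lambda u$, where $S_\lambda$ has Fourier multiplier

$$M_\lambda=\frac{\hat k}{\hat k+\lambda}.$$

Writing the critic as $L+g$ gives the iteration

$$V_{t+1}(s)=\max_{B_s}\big\{L+S_\lambda[\mathbf 1_{B_s}(y_{V_t}-L)]\big\}.\tag{7}$$

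Let $B(R)$ be the centred ball of radius $R$. It is the ID region of a centred isotropic Gaussian with suitable variance. Set

$$G(k,\lambda,R)=\max_{B(R)}S_\lambda\mathbf 1_{B(R)}.$$

Let $\Lambda(k,\lambda)\ge G(k,\lambda,R)$ be the $L^1$ norm of the convolution kernel of $S_\lambda$.

**Proposition 4.** *If $\gamma\Lambda<1$, then (7) is a contraction in every MDP of Section 2. In a one-state MDP with constant reward, constant target $L<Q^\beta$, ID region $B(R)$ and $V_0=V^\beta$, the iterates are bounded if and only if $\gamma G<1$.*

*Proof.* See Appendix B.4. □

We first let the ridge parameter vanish. Write $G_\infty=\frac12+\frac1\pi\operatorname{Si}(\pi)=1.0894\ldots$ for the height of the classical Gibbs peak.

**Theorem 5.** *For every radial kernel whose spectral density is positive and non-increasing in $|\omega|$, and every $R>0$,*

$$\limsup_{\lambda\to0}G(k,\lambda,R)\ge G_\infty-\frac{2\log2}{\pi d}.$$

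*For $\hat k=1/(1+|\omega|^{2m})$ with integer $m>d/2$, this upper limit is at most $G_\infty$.*

*Proof.* See Appendix B.5. □

The lower bound covers the Gaussian, Laplace and all Matérn kernels. For $d\ge6$ and $\gamma=0.99$, every kernel it covers diverges on the example of Proposition 4 along some sequence $\lambda\to0$. The best small-ridge critical discount on that example tends to $1/G_\infty=0.9178\ldots$ as $d\to\infty$.

Far less can be guaranteed if the ridge parameter is not tuned to the behaviour variance. The next result needs no monotonicity or smoothness of $\hat k$.

**Theorem 6.** *There are absolute constants $c_0>0$ and $d_0$ such that, for all $d\ge d_0$, every radial kernel satisfies*

$$\sup_{\lambda,R>0}G(k,\lambda,R)>(c_0d)^{d/2}.$$

*Conversely, if $m=\lfloor d/2\rfloor+1$ and $\hat k=1/(1+|\omega|^{2m})$, then $\Lambda(k,\lambda)\le m^{d/2+1}$ for every $\lambda>0$.*

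*Proof.* See Appendix B.6. □

By Proposition 4, the supremum of the discounts at which one radial kernel keeps (7) stable, for all ridge parameters and behaviour variances, is $d^{-d/2}e^{O(d)}$.

## 5 NUMERICAL VALUES

Table 1 evaluates (3); we ran no experiments. It applies, for instance, to the Laplace kernel with $d=3$. In that dimension, $\alpha=1/2$ and $\kappa=2$ give $b\approx1+0.30w$.

Table 1: Overshoot and critical discount for $m=2$.

| $b$ | $1$ | $1.5$ | $2$ | $16$ | $\to\infty$ |
|---|---|---|---|---|---|
| $c$ | $0$ | $0.0117$ | $0.0181$ | $0.0384$ | $e^{-\pi}\approx0.0432$ |
| $\gamma^*$ | $1$ | $0.988$ | $0.982$ | $0.963$ | $0.959$ |

## 6 CONCLUSION

Hard thresholding puts a jump into the critic's regression target. With a Sobolev critic, that jump changes the limiting Bellman operator even when the behaviour policy is known and data are unlimited. The resulting critical discount is sharp and is the same for every valid lower bound. For uniformly weighted fits in high dimension, changing the radial kernel offers only the limited relief described by Theorems 5 and 6.

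## REFERENCES

J. Achiam, E. Knight, and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.

Anonymous. Offline reinforcement learning through trajectory clustering and lower bound penalisation. Manuscript under double-blind review.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

R. P. Boas. *Entire Functions*. Academic Press, 1954.

S. Butterworth. On the theory of filter amplifiers. *Experimental Wireless and the Wireless Engineer*, 7, 1930.

L. Colzani and M. Vignati. The Gibbs phenomenon for multiple Fourier integrals. *J. Approx. Theory*, 80, 1995.

J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34, 1973.

J. B. Conway. *Functions of One Complex Variable I*, second edition. Springer, 1978.

G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

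A. Kumar, A. Zhou, G. Tucker, and S. Levine. Conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2020.

J. Lyu, X. Ma, X. Li, and Z. Lu. Mildly conservative Q-learning for offline reinforcement learning. *NeurIPS*, 2022.

G. Manek and J. Z. Kolter. The pitfalls of regularization in off-policy TD learning. *NeurIPS*, 2022.

Y. Mao, H. Zhang, C. Chen, Y. Xu, and X. Ji. Supported value regularization for offline reinforcement learning. *NeurIPS*, 2023.

NIST. *Digital Library of Mathematical Functions*, Chapter 10.

M. A. Pinsky, N. K. Stanton, and P. E. Trapa. Fourier series of radial functions in several variables. *J. Funct. Anal.*, 116, 1993.

F. B. Richards. A Gibbs phenomenon for spline functions. *J. Approx. Theory*, 66, 1991.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39, 1938.

B. W. Silverman. Spline smoothing: The equivalent variable kernel method. *Ann. Statist.*, 12, 1984.

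S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.

J. N. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 22, 1996.

L. van der Laan and N. Kallus. Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927, 2026.

## A NOTATIONS

- $\hat g(\omega)=\int g(a)e^{-i\omega\cdot a}\,da$: the Fourier transform
- $\|g\|_k^2=(2\pi)^{-d}\int|\hat g|^2/\hat k$: the squared kernel norm, which satisfies $\|g\|_\infty\le\sqrt{k(0)}\,\|g\|_k$
- $\|V\|=\max_s|V(s)|$; inequalities between functions are pointwise
- $x_+=\max(x,0)$ and $\operatorname{Si}(x)=\int_0^x t^{-1}\sin t\,dt$
- $J_n$: the Bessel function of the first kind

## B PROOFS

### B.1 Proof of Proposition 1

The $z_j$ are the roots of $1+(-1)^mz^{2m}$ in the open left half-plane. They are simple and closed under conjugation, and $A(0)=1$.

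For $\theta\in[0,1]$, the point $-\theta z_j$ lies in the closed right half-plane. Every coefficient of the sum in (2) is therefore finite, non-zero and continuous in $\theta$. Since $m\ge2$, the roots with largest real part form a non-real conjugate pair. This pair dominates as $x\to\infty$, so the sum takes both signs. Its supremum over $x\ge0$ is thus a positive continuous function of $\theta\in[0,1]$. Compactness gives $c_m$ and $C_m$.

For $m=2$, we have $A(\theta z_j)A(-\theta z_j)=1-\theta^4=1-1/b$. With $v=x/\sqrt2$, formula (2) becomes

$$f(x)=(1-\theta)e^{-v}\big[(1+\theta)\cos v+(1-\theta)\sin v\big].$$

For $\theta<1$, the critical points satisfy $\tan v=-\theta$. The minimum is at $v=\pi-\arctan\theta$, which gives (3). For $\theta=1$, both sides of (3) vanish. □

### B.2 Proof of Theorem 2

We first solve the one-dimensional problem by a Wiener–Hopf factorisation.

**Lemma 7.** *The profile $f$ has a bounded $C^{2m-1}$ extension to $\mathbb R$ satisfying*

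$$(-1)^mf^{(2m)}+f=0\quad(x>0),\qquad(-1)^mf^{(2m)}+bf=b-1\quad(x<0).$$

*Proof.* Let

$$\varphi(x)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{i\xi x}}{A(i\xi)A(-i\theta\xi)}\,d\xi.$$

The denominator has degree $2m$ and no real zero, so $\varphi\in C^{2m-2}$. For $x>0$, the residue theorem gives

$$\varphi(x)=\sum_j \frac{e^{z_jx}}{A'(z_j)A(-\theta z_j)}.$$

For $x<0$, it gives a linear combination of the functions $e^{-z_jx/\theta}$. Hence $\varphi$ is integrable, and $\int\varphi=A(0)^{-2}=1$.

Set $f(x)=(1-1/b)\int_x^\infty\varphi$. This agrees with (2) for $x\ge0$. For $x<0$, it equals $1-1/b$ plus a combination of the $e^{-z_jx/\theta}$. Both equations follow from $(-1)^mz_j^{2m}=-1$ and $\theta^{-2m}=b$. □

**Lemma 8.** *Fix a state and bounded continuous functions $y,L$ of the action. Let $Q_\lambda$ minimise (1) with $y$ in place of $y_V$. Then, uniformly on $B_s$ as $\lambda\to0$,*

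$$Q_\lambda(a)-y(a)+(y(a)-L(a))\,f\big((\beta_s/\lambda)^{1/(2m)}\operatorname{dist}(a,\partial B_s)\big)\to0.$$

*Proof.* Write $B=B_s$, and let $\beta,\nu$ denote the densities at this state. Put

$$\rho=\beta+w\nu\mathbf 1_{B^c},\qquad g=\beta y+w\nu\mathbf 1_{B^c}L.$$

Multiplying $\beta,\nu,\lambda$ by one constant changes neither the minimiser nor the claim, so assume $\rho\le1$. Let $h=\lambda^{1/(2m)}$. The optimality equation is

$$\lambda\psi(-\Delta)Q_\lambda+\rho Q_\lambda=g.$$

Comparison with the zero function gives $\lambda\|Q_\lambda\|_k^2=O(1)$. Hence $\|Q_\lambda\|_\infty=O(h^{-m})$.

By compactness, it suffices to prove the claim along sequences $h\to0$ and $a_h\in B$ such that

$$a_h\to a_0,\qquad \operatorname{dist}(a_h,\partial B)/h\to x_0\in[0,\infty].$$

*Rescaling.* Let $q_h(x)=Q_\lambda(a_h+hx)$, and define $\rho_h,g_h$ in the same way. Then

$$q_h=E_h*\big((1-\rho_h)q_h+g_h\big),\qquad \hat E_h(\xi)=\frac1{1+h^{2m}\psi(|\xi|^2/h^2)}.\tag{8}$$

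Every derivative of $\hat E_h$ is $O((1+|\xi|)^{-2m})$, uniformly in $h\le1$. It converges pointwise to the corresponding derivative of $\hat E_0=1/(1+|\xi|^{2m})$. By Plancherel's theorem, $(1+|x|)^jE_h\to(1+|x|)^jE_0$ in $L^2$ for every $j$. By Cauchy–Schwarz, the same holds in $L^1$.

*The limit equation.* The functions $\rho_h,g_h$ converge boundedly and almost everywhere to limits $\rho_0,g_0$.

If $x_0=\infty$, the limits are the constants $\beta(a_0)$ and $\beta(a_0)y(a_0)$. In this case set $q_0=y(a_0)$.

If $x_0<\infty$, let $\mathbf n$ be the inner unit normal at $a_0$. On the half-space $x_0+\mathbf n\cdot x>0$, the limits are $\beta_s$ and $\beta_sy(a_0)$. On its complement, they are $b\beta_s$ and $\beta_sy(a_0)+(b-1)\beta_sL(a_0)$. In this case set

$$q_0(x)=y(a_0)-(y(a_0)-L(a_0))\,f\big(\beta_s^{1/(2m)}(x_0+\mathbf n\cdot x)\big).$$

In both cases $q_0$ is bounded and solves $(-\Delta)^mq_0+\rho_0q_0=g_0$, using Lemma 7 in the second case. The operator $1+(-\Delta)^m$ is invertible on tempered distributions, so

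$$q_0=E_0*\big((1-\rho_0)q_0+g_0\big).\tag{9}$$

It remains to show that $q_h(0)\to q_0(0)$.

*Convergence.* Let $\rho_*>0$ be a lower bound for $\rho$ within distance one of $B$. Put $N=m+d$, $W(x)=(1+\delta|x|)^{-N}$ and $\|u\|_W=\|Wu\|_{L^2}$. We have

$$|W(x)/W(x')-1|\le(1+\delta|x-x'|)^N-1.$$

Since $0\le\hat E_h\le1$, Young's inequality bounds the norm of convolution with $E_h$ in $\|\cdot\|_W$ by

$$1+\int|E_h(x)|\big((1+\delta|x|)^N-1\big)\,dx.$$

Fix $\delta>0$ so that this is at most $1+\rho_*/2$ for all small $h$. Weighted $L^1$ convergence also shows that convolution with $E_h-E_0$ tends to zero in operator norm.

Split $(1-\rho_h)q_h=\sigma_hq_h+e_h$, where $\sigma_h=(1-\rho_h)\mathbf 1_{|x|\le1/h}$. Then $0\le\sigma_h\le1-\rho_*$ and

$$\|e_h\|_W=O(h^{-m}h^{N-d/2})\to0.$$

By dominated convergence, $\sigma_hq_0+g_h\to(1-\rho_0)q_0+g_0$ in $\|\cdot\|_W$. Subtracting (9) from (8) now gives

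$$\|q_h-q_0\|_W\le(1+\rho_*/2)(1-\rho_*)\|q_h-q_0\|_W+o(1).$$

The norms are finite and the coefficient is below one, so $\|q_h-q_0\|_W\to0$. The bracket in (8) therefore converges to the bracket in (9) in $\|\cdot\|_W$. Since $E_h/W\to E_0/W$ in $L^2$, evaluating both convolutions at zero gives $q_h(0)\to q_0(0)$. □

*Proof of Theorem 2.* The minimiser is linear in the pair $(y,L)$. Apply Lemma 8 to the finitely many pairs $(r(s,\cdot),L(s,\cdot))$ and $(P(s'\mid s,\cdot),0)$. This proves (4).

For (5), let $h=\lambda^{1/(2m)}$. The functions $y_V/(1+\|V\|)$ are uniformly bounded and equicontinuous on $B_s$, so every approximation below has error $o(1)(1+\|V\|)$.

At points at least $\sqrt h$ from the boundary, the profile in (4) tends to zero. These points become dense in $B_s$, so the maximum over them is approximately $\max_{B_s}y_V$.

If $c>0$, the profile attains the value $-c$ at distance $O(h)$ along every inner normal. Evaluating there gives the lower bound in (5). If $c=0$, the interior points already give it.

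Finally, at points within $\sqrt h$ of the boundary, use

$$-(y_V-L)f\le c\,(y_V-L)+2\|f\|_\infty(L-y_V)_+.$$

Moving to a nearest boundary point gives the upper bound in (5), after enlarging $\varepsilon_\lambda$. □

### B.3 Proof of Theorem 3

Put $\bar\gamma=\gamma(1+c)$. The operator $\mathcal T_c$ is monotone and $\bar\gamma$-Lipschitz, and $\mathcal T_c\ge\mathcal T_0$.

**(a)** Since $\bar\gamma<1$, the fixed point $V^c$ exists, is unique and satisfies $V^c\ge V^*$. The equation $\mathcal T_cV^*=V^*$ is exactly (6).

Assumption 1 says that $\mathcal T_0V^\beta\ge V^\beta$. By (5), for every scalar $x\ge0$,

$$V\ge V^\beta-x\quad\Longrightarrow\quad\mathcal F_\lambda V\ge V^\beta-\gamma x-\varepsilon_\lambda(1+\|V\|).\tag{10}$$

Also by (5), any fixed number of iterates is bounded uniformly in small $\lambda$.

Fix $\delta\in(0,1)$ and let $C=1+2\|f\|_\infty$. Iterating (10), we find $t_0$ and $M\ge C/(1-\bar\gamma)$ such that, for all small $\lambda$, the iterate $V_{t_0}$ lies in

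$$\mathcal U=\{V:V\ge V^\beta-\delta,\ \|V-V^c\|\le M\}.$$

On $\mathcal U$ we have $y_V\ge Q^\beta-\delta\ge L-\delta$. For small $\lambda$, (5) therefore gives

$$\|\mathcal F_\lambda V-V^c\|\le\bar\gamma\|V-V^c\|+C\delta.$$

Together with (10), this shows that $\mathcal U$ is invariant for small $\lambda$. Hence $\limsup_t\|V_t-V^c\|\le C\delta/(1-\bar\gamma)$. As $\delta$ was arbitrary, (a) follows.

**(b)** Take one state. Let $r:\mathbb R^d\to[0,1]$ be smooth, equal to one at the behaviour mean and supported in the interior of $B$. Make its support so small that $\bar r=\mathbb E_\beta r$ satisfies $c\gamma\bar r<\bar\gamma-1$. Then $V^*=1/(1-\gamma)$, $V^\beta=\bar r/(1-\gamma)$, and Assumption 1 holds.

On $\partial B$, validity gives $L\le Q^\beta=\gamma V^\beta$. Thus

$$\mathcal T_cV-V\ge\max\{1-(1-\gamma)V,\ (\bar\gamma-1)V-c\gamma V^\beta\}.$$

The first entry is positive for $V<V^*$. The second is positive for $V\ge V^*$, by the choice of $\bar r$. Their maximum is continuous and grows linearly in both directions, so it is at least $2\eta(1+|V|)$ for some $\eta>0$. By (5), for all small $\lambda$,

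$$\mathcal F_\lambda V\ge V+\eta(1+|V|)\qquad\text{for every }V\in\mathbb R.$$

This proves geometric divergence from every initial value.

On the support of $r$, (4) gives $Q_{\lambda,V}\le1+\gamma V+o(1)(1+|V|)$. For small $\lambda$ and large $V$, this is less than $V$, and hence less than $\mathcal F_\lambda V$. Every greedy action then lies outside the support of $r$ and earns zero. □

### B.4 Proof of Proposition 4

The map $V\mapsto y_V$ is $\gamma$-Lipschitz, $S_\lambda$ is $\Lambda$-Lipschitz in the supremum norm, and maximisation is non-expansive. This proves the first claim.

For the second, $G>0$ because $\langle S_\lambda\mathbf 1_{B(R)},\mathbf 1_{B(R)}\rangle>0$. Let $u_t=y_{V_t}-L$. Then $u_0=Q^\beta-L>0$. By induction, $V_{t+1}=L+Gu_t$ and

$$u_{t+1}=(1-\gamma)u_0+\gamma Gu_t>0.$$

This sequence is bounded exactly when $\gamma G<1$. □

### B.5 Proof of Theorem 5

Dilate so that $R=1$. Let $D_\Omega(x)$ be the value, at radius $x$, of $\mathbf 1_{B(1)}$ with all frequencies above $\Omega$ removed. Radial Fourier inversion gives

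$$D_\Omega(x)=x^{1-d/2}\int_0^\Omega J_{d/2}(\omega)J_{d/2-1}(x\omega)\,d\omega.$$

For $0<x<1$, the integral up to infinity equals $x^{d/2-1}$ (NIST, §10.22). We also use the expansion (NIST, §10.17)

$$J_n(z)=\sqrt{2/(\pi z)}\,\big[\cos(z-n\pi/2-\pi/4)+O(1/z)\big].$$

Uniformly in $x\in[1/2,1)$ and $\omega\ge1$, the integrand is therefore

$$\frac{\sin((1-x)\omega)+\sin((1+x)\omega-(d-1)\pi/2)}{\pi\omega\sqrt x}+O(\omega^{-2}).$$

Integrate from $\Omega\ge1$ to infinity, treating the second sine by parts. This gives

$$D_\Omega(x)=1+x^{(1-d)/2}\Big(\frac{\operatorname{Si}(\Omega(1-x))}\pi-\frac12\Big)+O(1/\Omega).\tag{11}$$

The constants depend only on $d$. For $\Omega\le1$, the function $D_\Omega$ is uniformly bounded.

*Ridge regression as a random cut-off.* Up to a null set, $\{\hat k>e^{-\ell}\}$ is a ball of some radius $\Omega(\ell)\ge0$. Positivity of $\hat k$ gives $\Omega(\ell)\to\infty$, and integrability gives $\Omega(\ell)\le Ce^{\ell/d}$.

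Let $Z$ be a standard logistic variable, so that $\mathbb P(e^{-Z}<u)=u/(1+u)$ and $\mathbb E|Z|=2\log2$. For $\lambda=e^{-\ell}$, we have $M_\lambda=\mathbb E\,\mathbf 1\{\hat k>e^{-\ell-Z}\}$. Hence

$$S_\lambda\mathbf 1_{B(1)}(a)=\mathbb E\,D_{\Omega(\ell+Z)}(|a|).\tag{12}$$

*Choosing the ridge parameter.* Put $F(\ell)=\log\max\{1,\Omega(\ell)\}$. This function is non-decreasing and satisfies $0\le F(\ell)\le C'+\ell_+/d$. By monotonicity, for all $z\in\mathbb R$ and $T>0$,

$$\int_0^T|F(\ell+z)-F(\ell)|\,d\ell\le|z|\,F(T+|z|).$$

Take expectations with $z=Z$, divide by $T$ and let $T\to\infty$. We obtain

$$\liminf_{\ell\to\infty}\mathbb E|F(\ell+Z)-F(\ell)|\le\frac{2\log2}d.\tag{13}$$

Evaluate (12) at $|a|=1-\pi/\Omega(\ell)$. By (11) and dominated convergence, the value is

$$\frac12+\frac1\pi\,\mathbb E\operatorname{Si}\big(\pi e^{F(\ell+Z)-F(\ell)}\big)+o(1).$$

The function $v\mapsto\operatorname{Si}(\pi e^v)$ has derivative $\sin(\pi e^v)$, so it is 1-Lipschitz. The lower bound follows from (13).

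*The upper bound.* For $\hat k=1/(1+|\omega|^{2m})$, or a dilate of it, the convolution kernel of $S_\lambda$ is $(1+\lambda)^{-1}h^{-d}E_0(\cdot/h)$. Here $h\to0$ as $\lambda\to0$, and $E_0$ is as in Lemma 8. This is an approximate identity, so $S_\lambda\mathbf 1_{B(1)}\to1$ uniformly on $|a|\le1-\delta$.

On the remaining shell, use (11), (12) and $\operatorname{Si}\le\operatorname{Si}(\pi)$. They bound the fit by

$$1+(1-\delta)^{(1-d)/2}(G_\infty-1)+o(1).$$

The bound extends to $|a|=1$ by continuity. Let $\delta\to0$. □

### B.6 Proof of Theorem 6

We use two classical facts.

**Growth bound** (Boas, 1954, Chapter 6). An entire function $H$ of exponential type at most $T$, bounded by $\eta$ on $\mathbb R$, satisfies $|H(v)|\le\eta e^{T|\operatorname{Im}v|}$.

**Schottky's theorem with Cauchy's estimate** (Conway, 1978, Chapter XII). There is an absolute constant $K$ with the following property. If $\Psi$ is holomorphic on the unit disc, omits the values $-1$ and $2$, and has $|\Psi(0)|\le1$, then $|\Psi'(0)|\le K$.

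The plan is to show that a small overshoot makes $M_\lambda$ nearly holomorphic. An identity between ridge parameters then makes it omit two values, which limits its slope. Integrability of $\hat k$ forces a larger slope.

**Lower bound.** Let $n=d/2$ be large. Suppose $G\ge1$ is finite and

$$\Phi_\lambda(R):=S_\lambda\mathbf 1_{B(R)}(0)\le G\qquad\text{for all }\lambda,R>0.$$

This hypothesis is unchanged when the kernel is dilated. Regard $\hat k$ and $M_\lambda$ as functions of $v=|\omega|^2/2$. Put

$$p(v)=\frac{v^{n-1}e^{-v}}{\Gamma(n)}\mathbf 1_{v>0},\qquad q_\lambda=M_\lambda p.$$

*Step 1: Fourier decay.* For $\operatorname{Re}z>0$, let $u_z(a)=e^{-z|a|^2/2}$. Then $u_z=\int_0^\infty\mathbf 1_{B(R)}\,zRe^{-zR^2/2}\,dR$. Since $\Phi_\lambda(R)=O(R^d)$, Fubini's theorem gives

$$G-S_\lambda u_z(0)=\int_0^\infty(G-\Phi_\lambda(R))\,zRe^{-zR^2/2}\,dR.$$

The factor $G-\Phi_\lambda$ is non-negative. Also $S_\lambda u_{\operatorname{Re}z}(0)\ge0$, because the multiplier and the Fourier transform of a real Gaussian are non-negative. Therefore

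$$|G-S_\lambda u_z(0)|\le\frac{|z|}{\operatorname{Re}z}\big(G-S_\lambda u_{\operatorname{Re}z}(0)\big)\le\frac{G|z|}{\operatorname{Re}z}.$$

Take $z=1/(1+it)$. Then $|z|/\operatorname{Re}z=|1+it|$, and polar coordinates give $S_\lambda u_z(0)=(1+it)^n\hat q_\lambda(t)$. Hence

$$|\hat q_\lambda(t)|\le2G\,|1+it|^{1-n}.\tag{14}$$

For $n\ge4$, it follows that every $M_\lambda$ has a $C^1$ version on $(0,\infty)$. We use these versions, and take $\hat k=M_1/(1-M_1)\in[0,\infty]$.

*Step 2: a steep point.* The open set $U=\{v>0:0<\hat k(v)<\infty\}$ is non-empty. Suppose that $|v(\log\hat k)'(v)|\le n$ throughout $U$. Starting from any point of $U$ and moving right, $\hat k$ would stay between positive multiples of $v^{-n}$ and $v^n$. That component of $U$ would extend to infinity, and $\int\hat k(v)v^{n-1}\,dv$ would diverge. This contradicts integrability.

So $|v(\log\hat k)'(v)|>n$ at some point of $U$. Dilate the kernel so that this point is $v=n$, and take $\lambda=\hat k(n)$. Then

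$$M_\lambda(n)=\tfrac12,\qquad|M_\lambda'(n)|>\tfrac14.\tag{15}$$

*Step 3: entire approximations.* Put $Y=6K$, $T=n/(4Y)$ and $\eta=GT^{3-n}$. Suppose, for a contradiction, that $\eta\le e^{-n}$.

For $g\in\{p,q_{\lambda/2},q_\lambda,q_{2\lambda}\}$, define

$$\tilde g(v)=\frac1{2\pi}\int_{-T}^T\hat g(t)e^{itv}\,dt.$$

These functions are entire of exponential type at most $T$. By (14) and $\hat p(t)=(1+it)^{-n}$, on the real line

$$|\tilde g-g|\le\eta,\qquad|\tilde g'-g'|\le\eta.\tag{16}$$

Since $0\le g\le1$, we also have $|\tilde g|\le2$ there.

On the disc $\mathbb D=\{|v-n|<Y\}$,

$$|\tilde p(v)-\tilde p(n)|\le\frac1{2\pi}\int_{-T}^T(1+t^2)^{-n/2}(e^{Y|t|}-1)\,dt=O(1/n).$$

Indeed, the range $|t|\le1$ contributes $O(1/n)$. The rest contributes at most $T2^{-n/2}e^{n/4}$, which is exponentially small. Stirling's formula gives $p(n)\sim(2\pi n)^{-1/2}$, so for large $n$,

$$|\tilde p|\ge\frac1{3\sqrt n}\quad\text{on }\mathbb D.\tag{17}$$

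*Step 4: two omitted values.* The formula for $M_\lambda$ gives

$$(2-M_\lambda)(1+M_{2\lambda})=2,\qquad(2-M_{\lambda/2})(1+M_\lambda)=2.$$

Multiply these identities by $p^2$ and use (16). The entire functions

$$H_1=(2\tilde p-\tilde q_\lambda)(\tilde p+\tilde q_{2\lambda})-2\tilde p^2,\qquad H_2=(2\tilde p-\tilde q_{\lambda/2})(\tilde p+\tilde q_\lambda)-2\tilde p^2$$

are then $O(\eta)$ on $\mathbb R$ and have type at most $2T$. By the growth bound, they are $O(\eta e^{2TY})=O(e^{-n/2})$ on $\mathbb D$. By (17), $|H_j|<2|\tilde p|^2$ there for large $n$. Hence neither $2\tilde p-\tilde q_\lambda$ nor $\tilde p+\tilde q_\lambda$ vanishes on $\mathbb D$.

Thus $\Psi=\tilde q_\lambda/\tilde p$ is holomorphic on $\mathbb D$ and omits $-1$ and $2$. By (15)–(17) and $p'(n)=-p(n)/n$,

$$\Psi(n)=\tfrac12+o(1),\qquad\Psi'(n)=(1+o(1))M_\lambda'(n)+o(1).$$

For large $n$, this gives $|\Psi(n)|\le1$ and $|\Psi'(n)|\ge1/5$. Schottky's bound gives $|\Psi'(n)|\le K/Y=1/6$, a contradiction.

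All implied constants in Steps 3 and 4 are absolute. For every sufficiently large $n$, we conclude that

$$G>e^{-n}\big(n/(4Y)\big)^{n-3}\ge(c_0d)^{d/2}>1$$

with an absolute $c_0>0$. Apply this to $G=\max\{1,\sup_{\lambda,R}\Phi_\lambda(R)\}$ when that supremum is finite. When it is infinite, there is nothing to prove.

**Upper bound.** For the stated kernel, $M_\lambda$ is $(1+\lambda)^{-1}$ times a dilate of $1/(1+|\xi|^{2m})$. Partial fractions give

$$\frac1{1+u^m}=\frac1m\sum_{j=1}^m\frac{e^{2i\vartheta_j}}{e^{2i\vartheta_j}+u},\qquad|\vartheta_j|\le\frac\pi2-\frac\pi{2m},$$

where the $-e^{2i\vartheta_j}$ are the roots of $1+u^m$. For each such angle $\vartheta$,

$$\frac1{e^{2i\vartheta}+|\xi|^2}=e^{-i\vartheta}\int_0^\infty e^{-te^{i\vartheta}}\,e^{-te^{-i\vartheta}|\xi|^2}\,dt.$$

The last factor is the Fourier transform of a complex Gaussian with $L^1$ norm $(\cos\vartheta)^{-d/2}$. Each summand therefore has a convolution kernel of $L^1$ norm at most $(\cos\vartheta)^{-d/2-1}$. Since $\cos\vartheta\ge\sin(\pi/(2m))\ge1/m$, we obtain $\Lambda\le m^{d/2+1}$. □

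## C RELATED WORK

**Value regularisation** Kumar et al. (2020), Lyu et al. (2022) and Mao et al. (2023) lower OOD values in different ways. TCLB supplies the explicit threshold, the lower bound and the loss studied here. Its theorems concern the exact operator, and our results do not contradict them.

**Divergence of fitted iteration** Thrun & Schwartz (1993) identified the overestimation caused by maximising an approximate critic. Baird (1995) and Tsitsiklis & Van Roy (1996) gave divergence examples with features shared across states. Gordon (1995) showed that averaging approximators are safe and that exaggerating ones can fail. The contraction half of Proposition 4 is his argument.

Achiam et al. (2019) studied supremum-norm contraction for linearised deep Q-learning. Manek & Kolter (2022) showed that ridge regularisation can harm off-policy temporal difference learning. More recently, van der Laan & Kallus (2026) addressed projection instability by occupancy reweighting.

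Our divergence example has one state and a universal kernel, and it disappears when the OOD penalty is removed. We know of no earlier derivation of $\mathcal T_c$ or of the bounds over kernels in Theorems 5 and 6.

**Overshoot** The Gibbs phenomenon is known for splines (Richards, 1991) and for spherical Fourier integrals (Colzani & Vignati, 1995). Formula (11) is a classical instance. Silverman (1984) introduced the equivalent kernel of a smoothing spline. Lemma 8 treats a jump in both the target and the weight, and its weighted-norm argument follows an idea of Combes & Thomas (1973).

Pinsky et al. (1993) showed that spherical partial sums can fail to converge at the centre of a ball. Schoenberg (1938) linked dimension to the smoothness of radial Fourier transforms. These ideas lie behind Step 1 of Appendix B.6. The two-value argument turns that smoothness into a bound for every radial kernel.

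## D LIMITATIONS

Our critics are fitted exactly to a population loss, separately at each state. We prove nothing about neural networks trained with finitely many gradient steps, or about TCLB's benchmark scores. Clipped and averaging critics are also outside our results.

Theorems 2 and 3 treat a single Gaussian behaviour policy and leave $\gamma=\gamma^*$ undecided. Overlapping clusters create corners, where the overshoot may differ.

Theorems 5 and 6 use uniform regression weights. Theorem 5 produces a sequence of bad ridge parameters, and Theorem 6 produces a bad pairing of ridge parameter and behaviour variance. Neither asserts that every tuning fails.
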